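\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cOT}{\tilde{\mathcal{O}}}
\newcommand{\hK}{\mathcal{H}_K}
\newcommand{\hbin}{\mathcal{H}^{(\bm{x})}_K}
\newcommand{\gbh}{\bm{h}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}

\title{Efficient Long-Term Memory for Large-Margin Classifiers\\ at $\gamma^{-4/3}$ per Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction for $s$ interleaved tasks whose target classifiers switch $k$ times in total, at unknown moments, within an unknown pool of $m$ classifiers of margin $\gamma$. Relearning after every switch costs $\gamma^{-2}$ mistakes each time. We give a polynomial-time kernel algorithm that makes
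$\cOT\big(m\gamma^{-2}+(k+s)\min\{\sqrt{m}\,\gamma^{-1},\gamma^{-4/3}\}\big)$
mistakes without knowing $m$, $k$ or $\gamma$. A corresponding regret bound holds against arbitrary functions in the kernel's Hilbert space. The previous efficient bound required hypotheses that are exactly $\pm1$-valued on every instance, and its cost per switch grew linearly with $m$. We prove that the exponent $4/3$ is optimal for polynomial-time learners, provided that a planted Gaussian problem is hard. This assumption is new, and we support it with an unconditional low-degree lower bound. Under the same assumption, the $\cOT(kd)$ regret of memoryless algorithms for $d$-dimensional linear regression cannot be improved by any power of $d$, even for $m=2$. This conditionally closes the gap between $k\sqrt d$ and $kd$ left open by Assos, Brahmbhatt and Hazan.
\end{abstract}

\section{Introduction}
Suppose that a mail service filters messages for many users. Each user is a \emph{task}. At any moment a user's preferences are described by a linear classifier, which we call a \emph{mode}, and now and then the user \emph{switches} to another mode. The same modes come back, for the same user and for other users. The service sees only messages and labels. It is not told when a switch happens, or whether the new mode has appeared before. A learner has \emph{long-term memory}~\cite{BW} if it pays the cost of learning each mode once and pays much less whenever that mode returns.

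For a finite set of experts this can be done efficiently. For linear and kernel classifiers it is easy in exponential time, but little is known in polynomial time. The basic case is that of the perceptron, where each mode separates its own examples with margin $\gamma$ and can be learned with $\gamma^{-2}$ mistakes~\cite{Nov}. The efficient algorithm of Herbster, Pasteris and Tse~\cite{HPT} has no guarantee for this case, since its analysis needs every mode to take the value $+1$ or $-1$ on every instance. Even then it gains nothing over relearning once there are $\gamma^{-2}$ modes.

We show that a polynomial saving is always available. Our algorithm pays $\cOT(\gamma^{-2})$ for each mode and $\cOT(\gamma^{-4/3})$ for each switch, for any number of modes and any instances. With a bounded number of modes it pays $\cOT(\gamma^{-1})$ for each switch. We then give conditional lower bounds. They show that the exponent $4/3$ cannot be lowered, and that no polynomial saving is possible when regret is measured against the dimension in place of the margin.

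Section~\ref{sec:model} sets up the model, compares the known bounds and discusses related work. Section~\ref{sec:alg} contains the algorithm and its guarantee, and Section~\ref{sec:lb} contains the lower bounds. Section~\ref{sec:dis} lists what remains open. All proofs are in the appendices.

\section{Online Learning with Switching, Memory, and Margins}\label{sec:model}
Let $K$ be a positive semidefinite kernel on $\mathcal X$, scaled so that $K(x,x)\le1$. Let $\hK$ be its reproducing kernel Hilbert space (RKHS). A function $h\in\hK$ \emph{separates} an example $(x,y)$ if $yh(x)\ge1$, which corresponds to a margin of $\gamma=1/\|h\|_K$. More generally, $h$ is charged the hinge loss $\mathcal L_{\rm hi}(y,h(x)):=[1-yh(x)]_+$. The class studied in~\cite{HPT} is the subset $\hbin\subseteq\hK$ of functions with $|h(x)|=1$ on all instances in the sequence. We compete with all of $\hK$.

\subsection{Switching Multitask Model}
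We use the protocol of~\cite{HPT}. On each trial $\tau=1,\dots,T$ the environment names one of $s$ tasks and reveals an instance $x_\tau$. The learner predicts, and then sees the label $y_\tau$. Tasks, instances and labels may be chosen adversarially.

A comparator is a sequence $\gbh=(h_1,\dots,h_T)\in\hK^T$. Its \emph{modes} are its $m$ distinct members. A \emph{switch} is a change of hypothesis between consecutive trials of one task, and $k$ is the number of switches. The switches cut the tasks into at most $k+s$ \emph{segments}, and $h(j)$ denotes the mode of segment $j$. Put
\[
U_h:=\max\{1,\|h\|_K\},\qquad \Gamma:=\sum_{\text{modes }h}U_h^2,\qquad \Sigma:=\sum_{\text{segments }j}U_{h(j)}^{4/3}.
\]
Thus $\Gamma$ is the cost of learning every mode once.

To see what one can hope for, suppose that $h_\tau$ separates $(x_\tau,y_\tau)$ for every $\tau$. There are at most $(T+1)^km^{k+s}$ ways to assign $m$ colors to the trials with at most $k$ switches. Following~\cite{HPT}, run one perceptron per color for each assignment, and combine all assignments by weighted majority~\cite{LW}. This takes exponential time and makes $\cO(\Gamma+(k+s)\log m+k\log T)$ mistakes.

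We say that a learner has \emph{price} $B$ if it has a mistake bound $\cOT(\Gamma+(k+s)B)$ or a regret bound $\cOT(\sqrt{(\Gamma+(k+s)B)T})$. When all $U_h\le U$, the prices compare as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Algorithm & Comparators & Time & Price\\
\midrule
Mixture over all colorings~\cite{HPT} & $\hK$ & exponential & $1$\\
Tracking without memory~\cite{HW,CCG} & $\hK$ & polynomial & $U^2$\\
Matrix multiplicative weights~\cite{HPT} & $\hbin$ & polynomial & $m$\\
Theorem~\ref{thm:main} & $\hK$ & polynomial & $\min\{\sqrt m\,U,\;U^{4/3}\}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}
Long-term memory for experts was first achieved efficiently in~\cite{BW} and was developed in~\cite{KAW,ZLDW,RH}. Its extension to linear regression was posed as a problem in~\cite{KAW}. Results for graph labelings appeared in~\cite{HPP}, and for kernels in~\cite{HPT}, which asks what other infinite classes admit efficient long-term memory. We know of no earlier polynomial-time learner with price $U^{2-\Omega(1)}$ for general large-margin classifiers.

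The closest precedent for a price that barely depends on $m$ is due to Goldman and Warmuth~\cite{GW}. They learn a noise-free binary $s\times D$ matrix with $m$ row types with $\cO(mD+s\sqrt{D\log m})$ mistakes. In our terms this is price $U$ for the identity kernel, with $\pm1$-valued hypotheses and no switches. We share their idea of keeping a weight for each pair of rows. Their argument needs two rows to meet the very same instances. For independent isotropic data, about $\sqrt m$ examples per task suffice to learn a mixture of regressions~\cite{Kong}. In our setting the instances may themselves depend on the mode.

Assos, Brahmbhatt and Hazan~\cite{ABH} consider exp-concave losses in $\R^d$. There, regret $\cOT(md+k)$ is possible in exponential time and $\cOT(kd)$ in polynomial time. They derive a lower bound of $(k\sqrt d)^{1-o(1)}$ from the hypergraphic planted clique conjecture and ask for the optimal polynomial-time rate. Our regression lower bound applies their method, which tests the learner's gain over the zero predictor, to a different hard problem.

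Our algorithm combines several known tools. It aggregates by the product update of~\cite{CMS}, read as betting~\cite{OP}, and uses this to enforce martingale inequalities, as in defensive forecasting~\cite{VTS}. It uses dyadic intervals as in~\cite{DGS}, and the matrix potential of~\cite{TRW}. Ridge preconditioning appears in the second-order perceptron~\cite{CCGb} and in sparse-plus-dense regression~\cite{Lava}. The new step is a summary of a block of trials that is correlated with every good classifier for that block, yet is nearly orthogonal to all other summaries. Our planted problem is a batched hidden-direction problem in the sense of~\cite{DKS}. It is related to the negatively spiked models of~\cite{BB,BDT,KKMR}.

\subsection{Preliminaries}
We write $[n]:=\{1,\dots,n\}$ and $[a]_+:=\max\{a,0\}$, and $[\textsc{pred}]$ is the indicator of a predicate. The notation $\cOT$ hides powers of $\log T$, and $T\ge2$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Running times count operations on real numbers.

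Applying Gram--Schmidt to $K(x_1,\cdot),K(x_2,\cdot),\dots$ yields, online, vectors $\phi_\tau\in\R^T$ with $\ip{\phi_\tau}{\phi_\upsilon}=K(x_\tau,x_\upsilon)$. We identify $h\in\hK$ with the coordinates of its projection on their span. Then $h(x_\tau)=\ip{h}{\phi_\tau}$, $\|h\|\le U_h$ and $\|\phi_\tau\|\le1$.

\section{RKHS Hypothesis Classes}\label{sec:alg}
Algorithm~\ref{alg:main} outputs a real score $\bar y_\tau$. It then receives a \emph{feedback} $g_\tau\in[-1,1]$ with $g_\tau\bar y_\tau\le1$. We call trial $\tau$ an \emph{update} if $g_\tau\ne0$. Let $\Lambda:=\ln(8T^5)$.

A \emph{type} is a pair $(L,\rho)$ of powers of two with $\rho\ge1$ and $9\rho\Lambda\le L\le T$. For each type there are $T$ \emph{trackers}, indexed by the trial on which they may be opened. An opened tracker follows a single task for $L$ updates. A tracker $P$ has a type $(L_P,\rho_P)$ and a rate $\epsilon_P:=\rho_P/L_P$. It stores a counter $n^P$, a matrix $F^P$ and a \emph{summary} $z^P$. There is also a dummy tracker $\varnothing$, which is never opened. Each type stores a matrix $Y^{L,\rho}$.

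\begin{algorithm}[ht]
\caption{Long-term memory for $\hK$.}\label{alg:main}
\textbf{Parameter:} $T$.

\textbf{Initialization:} $n^P\leftarrow0$, $F^P\leftarrow I$, $z^P\leftarrow0$, $Y^{L,\rho}\leftarrow0$, and $w^e\leftarrow1/(4T^4)$ for every test $e$.

\textbf{For} $\tau=1,\dots,T$:
\begin{itemize}\setlength{\itemsep}{1pt}
\item Receive the task and $\phi_\tau$. For each type of which this task has no open tracker, open the one indexed by $\tau$. The open trackers of this task are \emph{active}.
\item Set $v^P\leftarrow F^P\phi_\tau$ if $P$ is active, and $v^P\leftarrow0$ otherwise.
\item Compute the value $f^e$ of each test in (A)--(D), clipped to $[-\frac12,\frac12]$.
\item Output $\bar y_\tau\leftarrow\sum_e w^ef^e$ and receive $g_\tau$.
\item If $g_\tau\neq0$, set $w^e\leftarrow w^e(1+g_\tau f^e)$ for all $e$. For each active $P$, set
\[
z^P\leftarrow z^P+g_\tau v^P,\qquad F^P\leftarrow\big((F^P)^{-1}+\epsilon_Pg_\tau^2\phi_\tau\phi_\tau^\top\big)^{-1},\qquad n^P\leftarrow n^P+1,
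\]
and close $P$ if $n^P=L_P$. For each type, set
\[
Y^{L,\rho}\leftarrow\frac1{300L\Lambda}\sum_{P\text{ of type }(L,\rho)}\Big[\Big(2-\frac{n^P}L\Big)z^P(z^P)^\top-3\sum_{\upsilon\le\tau}g_\upsilon^2\,v^P_\upsilon(v^P_\upsilon)^\top\Big].
\]
\end{itemize}
\end{algorithm}

The \emph{tests}, with their values on trial $\tau$ before clipping, are the following.
\begin{itemize}
\item[(A)] For each tracker $P$, trial $\upsilon$ and sign: $\ \pm[\upsilon<\tau]\sqrt{\epsilon_P\Lambda}\,\ip{\phi_\upsilon}{v^P}$.
\item[(B)] For each ordered pair $P\ne Q$, where $P$ may be $\varnothing$: $\ \frac1{4L_Q}\ip{z^Q}{F^Pv^Q}$.
\item[(C)] For each pair $P\ne Q$ with $\rho_P=\rho_Q=\rho$: $\ \frac18\sqrt{\frac{\rho}{L_PL_Q}}\,\big(\ip{z^Q}{v^P}+\ip{z^P}{v^Q}\big)$.
\item[(D)] For each type $(L,\rho)$, with active tracker $P$ and $Y=Y^{L,\rho}$: $\ \frac{2-(n^P+1)/L}{150L\Lambda}\cdot\frac{\ip{z^P}{e^Yv^P}}{\tr e^Y}$.
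\end{itemize}
There are $\cO(\log^2T)$ types, so $\cOT(T)$ tests are nonzero on a trial. Each test (D) needs an eigendecomposition, and each other test needs $\cO(T^2)$ operations. A trial therefore takes time $\cOT(T^3)$.

The idea is as follows. A test that is correlated with the feedback gains weight until the learner has absorbed it. Hence no test is strongly correlated with the feedback in hindsight. Tests (A) then force each summary to be a nearly uniform, nonnegative combination of its signed examples. So a mode that does well on a block of updates has a large inner product with the block's summary. Tests (B) and (C) force the cosine between two summaries of typical length down to about $\rho^{-1/2}$. A vector of norm $U$ cannot be strongly correlated with many nearly orthogonal vectors. The resulting price is about $\rho+U^2/\sqrt\rho$, where the first term pays for the nonuniformity, and $\rho=U^{4/3}$ balances the two. Tests (D) replace the pairwise bound by a spectral one, which is better when there are few modes.

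\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For any multitask sequence and any $\gbh\in\hK^T$, let
\[
C:=\min\Big\{(\Gamma+\Sigma)\log T,\ \ \big(\Gamma+(k+s)\sqrt\Gamma\big)\log^2T\Big\}.
\]
\begin{enumerate}
\item[(i)] Let each $\ell_\tau:\R\to\R$ be convex and $1$-Lipschitz, with a minimizer in $[-1,1]$. If $-g_\tau$ is a subgradient of $\ell_\tau$ at $\bar y_\tau$, then Algorithm~\ref{alg:main} satisfies
\[
\sum_{\tau=1}^T\ell_\tau(\bar y_\tau)-\ell_\tau(h_\tau(x_\tau))\le c\sqrt{CT}.
\]
\item[(ii)] Let $y_\tau\in\{-1,1\}$ and $H:=\sum_\tau\mathcal L_{\rm hi}(y_\tau,h_\tau(x_\tau))$. If $g_\tau=y_\tau[y_\tau\bar y_\tau\le0]$, then the predictions $\sign(\bar y_\tau)$ make at most $H+c\sqrt{CH}+cC$ mistakes.
\end{enumerate}
\end{theorem}

The mistake bound in the abstract is part (ii) with $H=0$. For the zero-one loss, apply part (i) to the hinge loss and predict $\sign(\bar y_\tau-Z_\tau)$, where $Z_\tau$ is uniform on $[-1,1]$. This errs with probability at most $\frac12\mathcal L_{\rm hi}(y_\tau,\bar y_\tau)$. So the expected zero-one regret is $\cO(\sqrt{CT})$ whenever $|h_\tau(x_\tau)|=1$ for all $\tau$. For comparators in $\hbin$, the bound of~\cite{HPT} has $(\Gamma+(k+s)m\log^2T)\log T$ in place of $C$. We keep its term $\Gamma\log T$ and replace $m\log^2T$ by $U^{4/3}$. Their bound remains the better one on $\hbin$ when $m$ is small.

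\section{Computational Lower Bounds}\label{sec:lb}
Since price $1$ is attainable in exponential time, any polynomial lower bound on the price must be computational. A \emph{distinguisher} below is a randomized polynomial-time algorithm whose two error probabilities tend to zero as $d\to\infty$.

Fix $\varepsilon\in(0,1)$ and $\theta>0$, and let $r=\lceil d^{1-\varepsilon}\rceil$, $q=\lceil d^\theta\rceil$ and $n=q^3$. The input to the \emph{planted slab problem} is a list of $n$ batches, each holding $r$ vectors in $\R^d$. Under the null law $\mathbb Q$, all vectors are independent $N(0,I)$. Under the planted law $\mathbb P$, we draw a uniform unit vector $u$ and a uniform set of $q$ batches. Each vector $a$ in those batches is drawn independently from $N(0,I)$ conditioned on
\[
d^{-1/4}\le\ip ua\le2d^{-1/4}.
\]
The other batches are drawn as under $\mathbb Q$.

\begin{assumption}\label{ass}
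For all $\varepsilon\in(0,1)$ and $\theta>0$, the planted slab problem has no distinguisher.
\end{assumption}

We have not derived this assumption from an established conjecture. Our evidence concerns statistics of \emph{batch degree} $\Delta$. These are sums of square-integrable functions that each depend on at most $\Delta$ batches, a notion taken from~\cite{BBHLS}. They include all polynomials of degree $\Delta$, and they allow unlimited computation on each group of $\Delta$ batches.

\begin{proposition}\label{prop:ld}
If $d\ge12$ and $f$ has batch degree at most $d/(4r)$, then
$|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le4q^{-1/2}\sqrt{\operatorname{Var}_{\mathbb Q}f}$.
\end{proposition}

Thus degree $\Omega(d^\varepsilon)$ is needed. Such bounds are customary evidence of hardness, although they are known to mislead on some problems~\cite{JV,Mao}.

We also give a weaker bound from the established \emph{bipartite planted clique conjecture}~\cite{BB}. It concerns an $n\times d$ matrix of independent uniform signs, with $n$ and $d$ polynomially related. It states that no distinguisher detects an all-ones $q\times\kappa$ submatrix planted at a uniform position, when $q=o(\sqrt n)$ and $\kappa=o(\sqrt d)$.

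Call a single-task sequence in a Euclidean unit ball \emph{$(m,k,U)$-separable} if it is separated by a comparator with at most $m$ modes, at most $k$ switches and norms at most $U$. An \emph{$(\alpha,\beta)$-learner} is a randomized polynomial-time learner that, given $m,k,U,T$, makes $\cOT(mU^\alpha+kU^\beta)$ expected mistakes on every such sequence. Theorem~\ref{thm:main} provides a $(2,4/3)$-learner.

\begin{theorem}\label{thm:lb}
Let $\alpha,\beta\ge0$. Under Assumption~\ref{ass} there is no $(\alpha,\beta)$-learner with $\beta<4/3$. Under the bipartite planted clique conjecture there is none with $\beta<1$.
\end{theorem}

Since $\alpha$ is arbitrary, paying a larger power of $U$ for each mode does not help.

Our last result is for linear regression in $\R^d$ with the square loss. Instances and comparators lie in the unit ball and labels lie in $\{-1,1\}$. The learner may output any real number after seeing the instance.

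\begin{theorem}\label{thm:reg}
Let $\theta>0$ and $\beta<1$. Under Assumption~\ref{ass}, no randomized polynomial-time learner for linear regression has expected regret $\cOT(kd^\beta)$ against all comparators with two modes and at most $k=2\lceil d^\theta\rceil$ switches.
\end{theorem}

These losses are Lipschitz and $\frac18$-exp-concave on the unit ball. So, under Assumption~\ref{ass}, the optimal polynomial-time rate asked for in~\cite{ABH} is $kd$, up to factors smaller than every power of $d$.

\section{Discussion}\label{sec:dis}
Large-margin classifiers admit efficient long-term memory with no restriction on the instances or on the number of modes. The upper bounds are unconditional. The optimality of the exponent $4/3$, and of the rate $kd$, rests on Assumption~\ref{ass}, and it would be valuable to obtain that assumption from planted clique or a lattice problem. Our hard comparators are not $\pm1$-valued, so the best $m$-independent price for $\hbin$ may be below $U^{4/3}$. We also do not know whether the price $\sqrt m\,U$ is optimal for few modes, or whether the running time can be made close to that of the kernel perceptron.

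\begin{thebibliography}{99}\small
\bibitem{BW} O.~Bousquet and M.~K. Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR}, 3:363--396, 2002.
\bibitem{Nov} A.~B. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{HPT} M.~Herbster, S.~Pasteris, and L.~Tse. Online multitask learning with long-term memory. arXiv:2008.07055, 2020.
\bibitem{LW} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Inf. Comput.}, 108:212--261, 1994.
\bibitem{HW} M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{JMLR}, 1:281--309, 2001.
\bibitem{CCG} G.~Cavallanti, N.~Cesa-Bianchi, and C.~Gentile. Tracking the best hyperplane with a simple budget perceptron. \emph{Machine Learning}, 69:143--167, 2007.
\bibitem{KAW} W.~M. Koolen, D.~Adamskiy, and M.~K. Warmuth. Putting Bayes to sleep. In \emph{NIPS}, 2012.
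\bibitem{ZLDW} K.~Zheng, H.~Luo, I.~Diakonikolas, and L.~Wang. Equipping experts/bandits with long-term memory. In \emph{NeurIPS}, 2019.
\bibitem{RH} J.~Robinson and M.~Herbster. Improved regret bounds for tracking experts with memory. In \emph{NeurIPS}, 2021.
\bibitem{HPP} M.~Herbster, S.~Pasteris, and M.~Pontil. Predicting a switching sequence of graph labelings. \emph{JMLR}, 16:2003--2022, 2015.
\bibitem{GW} S.~A. Goldman and M.~K. Warmuth. Learning binary relations using weighted majority voting. \emph{Machine Learning}, 20:245--271, 1995.
\bibitem{Kong} W.~Kong, R.~Somani, Z.~Song, S.~Kakade, and S.~Oh. Meta-learning for mixed linear regression. In \emph{ICML}, 2020.
\bibitem{ABH} A.~Assos, A.~Brahmbhatt, and E.~Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.
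\bibitem{OP} F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NIPS}, 2016.
\bibitem{VTS} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem{DGS} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.
\bibitem{TRW} K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6:995--1018, 2005.
\bibitem{CCGb} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order perceptron algorithm. \emph{SIAM J. Comput.}, 34:640--668, 2005.
\bibitem{Lava} V.~Chernozhukov, C.~Hansen, and Y.~Liao. A lava attack on the recovery of sums of dense and sparse signals. \emph{Ann. Statist.}, 45:39--76, 2017.
\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
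\bibitem{BB} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020.
\bibitem{BDT} R.-D. Buhai, J.~Ding, and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. In \emph{COLT}, 2024.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In \emph{COLT}, 2024.
\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~B. Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In \emph{COLT}, 2021.
\bibitem{JV} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
\bibitem{Mao} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.
\bibitem{FS} Y.~Freund and R.~E. Schapire. Large margin classification using the perceptron algorithm. \emph{Machine Learning}, 37:277--296, 1999.
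\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:alg}}
Fix any run of Algorithm~\ref{alg:main} in which $|g_\tau|\le1$ and $g_\tau\bar y_\tau\le1$. Let $M$ be the number of updates. The core of the proof is the bound
\begin{equation}\label{eq:core}
\Psi:=\sum_{\tau=1}^T\min\{1,g_\tau h_\tau(x_\tau)\}\le\cO(\sqrt{CM}).
\end{equation}
Section~\ref{a:tests} gives one inequality for each test and one for each tracker. Section~\ref{a:sum} derives the properties of the summaries. Section~\ref{a:fin} proves~\eqref{eq:core} and the theorem.

A subscript $\tau$ denotes the value held during trial $\tau$, before the update. From now on $z^P$ without a subscript is the final summary $z^P_{T+1}$. The \emph{updates of $P$} are the updates on which $P$ is active. We write $\delta^P_\tau:=g_\tau v^P_\tau$, which vanishes outside the updates of $P$. Note that $0\prec F^P_\tau\preceq I$, $\|v^P_\tau\|\le1$, $\epsilon_P\Lambda\le1/9$ and $\Lambda\ge1$.

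\subsection{Tests and Trackers}\label{a:tests}
\begin{lemma}\label{lem:test}
We have $\sum_{\tau\le T}g_\tau\bar y_\tau\ge-1$. For every test $e$ and every $t\le T$,
\[
\prod_{\tau\le t}(1+g_\tau f^e_\tau)\le e^\Lambda\qquad\text{and}\qquad\sum_{\tau\le t}g_\tau f^e_\tau\le\Lambda+\sum_{\tau\le t}(g_\tau f^e_\tau)^2.
\]
\end{lemma}
\begin{proof}
There are at most $\binom{\lfloor\log_2T\rfloor+1}2\le T$ types. Hence there are at most $T^2$ trackers and at most $2T^3+2T^4+T\le4T^4$ tests. The total weight $W_\tau:=\sum_ew^e_\tau$ therefore has $W_1\le1$. All weights stay positive, and $W_{\tau+1}=W_\tau+g_\tau\bar y_\tau$. This proves the first claim. It also gives $w^e_{t+1}\le T+1\le2T$, so the product is at most $8T^5$. The last claim follows from $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:bessel}
For every tracker, $F^P_\tau-F^P_{\tau+1}\succeq\frac{\epsilon_P}2\delta^P_\tau(\delta^P_\tau)^\top$. Consequently $\sum_\tau\delta^P_\tau(\delta^P_\tau)^\top\preceq(2/\epsilon_P)I$.
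\end{lemma}
\begin{proof}
On an update of $P$, the Sherman--Morrison formula gives
\[
F^P_\tau-F^P_{\tau+1}=\frac{\epsilon_P\,\delta^P_\tau(\delta^P_\tau)^\top}{1+\epsilon_Pg_\tau^2\ip{\phi_\tau}{F^P_\tau\phi_\tau}},
\]
and the denominator is at most $2$. On other trials both sides of the claim vanish. Now sum over $\tau$.
\end{proof}

\subsection{The Summaries}\label{a:sum}
Number the updates of each task consecutively. A \emph{block} of length $L$, where $L$ is a power of two, is a set of $L$ updates of one task with numbers $jL+1,\dots,(j+1)L$. Fix a power of two $\rho\ge1$. If $L\ge9\rho\Lambda$, then a block $J$ of length $L$ is exactly the set of updates of one tracker of type $(L,\rho)$. We write $z^J$ for that tracker's summary. For shorter blocks we set $z^J:=0$.

The first lemma says that the summary accounts for nearly all the gain of any hypothesis, whatever its norm.

\begin{lemma}\label{lem:block}
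For every block $J$ of length $L$ and every $h$,
\[
\Psi_J(h):=\sum_{\tau\in J}\min\{1,g_\tau h(x_\tau)\}\le[\ip h{z^J}]_++6\sqrt{\rho\Lambda L}.
\]
\end{lemma}
\begin{proof}
If $L<9\rho\Lambda$ then $\Psi_J(h)\le L\le3\sqrt{\rho\Lambda L}$. So assume that $J$ has a tracker, whose name we omit, and that $\Psi_J(h)\ge0$. For $\tau\in J$, the identity $F_\tau^{-1}\delta_\tau=g_\tau\phi_\tau$ reads
\[
\delta_\tau=g_\tau\phi_\tau-\epsilon\sum_{\upsilon\in J,\,\upsilon<\tau}g_\upsilon^2\ip{\phi_\upsilon}{\delta_\tau}\phi_\upsilon.
\]
Summing over $\tau\in J$ gives
\[
z^J=\sum_{\upsilon\in J}(1-c_\upsilon)g_\upsilon\phi_\upsilon,\qquad\text{where }c_\upsilon:=\epsilon g_\upsilon\sum_{\tau>\upsilon}\ip{\phi_\upsilon}{\delta_\tau}.
\]
The tests (A) have magnitude at most $1/3$, so they are not clipped. By Lemmas~\ref{lem:test} and~\ref{lem:bessel},
\[
\sqrt{\epsilon\Lambda}\,\Big|\sum_{\tau>\upsilon}\ip{\phi_\upsilon}{\delta_\tau}\Big|\le\Lambda+\epsilon\Lambda\cdot\frac2\epsilon=3\Lambda.
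\]
Hence $|c_\upsilon|\le\bar c:=3\sqrt{\epsilon\Lambda}\le1$, and every coefficient $1-c_\upsilon$ is nonnegative. Let $\psi_\upsilon:=\min\{1,g_\upsilon h(x_\upsilon)\}$. Since $\psi_\upsilon\le1$, we have $|\psi_\upsilon|\le2-\psi_\upsilon$. Therefore
\[
\ip h{z^J}\ge\sum_{\upsilon\in J}(1-c_\upsilon)\psi_\upsilon\ge\Psi_J(h)-\bar c\,\big(2L-\Psi_J(h)\big)\ge\Psi_J(h)-6\sqrt{\rho\Lambda L}.\qedhere
\]
\end{proof}

The next lemma shows that summaries are nearly orthogonal. Tasks interleave, so both summaries may be changing during the same period. Tests (B) deal with this.

\begin{lemma}\label{lem:pair}
For every tracker $Q$ and every $\tau$, $\|z^Q_\tau\|^2\le18L_Q\Lambda$. If $P\neq Q$ have no update in common and $\rho_P=\rho_Q=\rho$, then
\[
\ip{z^P}{z^Q}\le17\Lambda\sqrt{L_PL_Q/\rho}.
\]
\end{lemma}
\begin{proof}
Let $P\ne Q$ have no update in common. We allow $P=\varnothing$, with $\epsilon_\varnothing:=0$. Put $L:=L_Q$ and
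\[
N_\tau:=\ip{z^Q_\tau}{F^P_\tau z^Q_\tau}+\frac{\epsilon_P}2\sum_{\upsilon<\tau}\ip{z^Q_\upsilon}{\delta^P_\upsilon}^2,\qquad b_\tau:=\ip{z^Q_\tau}{F^P_\tau v^Q_\tau}.
\]
On an update of $P$, the quantity $N_\tau$ does not increase, by Lemma~\ref{lem:bessel}. On each of the at most $L$ updates of $Q$, it increases by at most $2g_\tau b_\tau+1$. On other trials it does not change. By Cauchy--Schwarz, $b_\tau^2\le N_\tau$.

We show by induction that $N_\tau\le18L\Lambda$. We have $N_1=0$. Suppose that the bound holds for all $\tau\le t$. Then $|b_\tau|/(4L)\le\sqrt2/4$, so test (B) has not been clipped. Lemma~\ref{lem:test} gives
\[
\frac1{4L}\sum_{\tau\le t}g_\tau b_\tau\le\Lambda+L\cdot\frac{18L\Lambda}{16L^2}=\frac{17}8\Lambda.
\]
Thus $N_{t+1}\le17L\Lambda+L\le18L\Lambda$, which completes the induction.

Taking $P=\varnothing$ proves the first claim. For $P,Q$ as in the second claim, we obtain
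\[
\sum_\tau\ip{z^Q_\tau}{\delta^P_\tau}^2\le\frac{36L_Q\Lambda}{\epsilon_P}=\frac{36\Lambda L_PL_Q}\rho,
\]
and the same holds with $P$ and $Q$ exchanged. Now
\[
\ip{z^P}{z^Q}=\sum_\tau\big(\ip{z^Q_\tau}{\delta^P_\tau}+\ip{z^P_\tau}{\delta^Q_\tau}\big),
\]
and at most one of the two terms is nonzero on each trial. Let $\eta:=\frac18\sqrt{\rho/(L_PL_Q)}$. On an update of $P$, test (C) has magnitude at most $\eta\sqrt{18L_Q\Lambda}=\frac18\sqrt{18\epsilon_P\Lambda}<\frac12$, and likewise on an update of $Q$. So Lemma~\ref{lem:test} yields
\[
\eta\ip{z^P}{z^Q}\le\Lambda+\eta^2\cdot\frac{72\Lambda L_PL_Q}\rho=\frac{17}8\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spec}
For every type, $\ \sum_{P\text{ of type }(L,\rho)}z^P(z^P)^\top\preceq\big(6(M+sL)/\rho+600L\Lambda^2\big)I$.
\end{lemma}
\begin{proof}
Let $\eta:=1/(300L\Lambda)$ and $Y:=Y^{L,\rho}$. Consider an update $\tau$, with active tracker $P$. Write $z:=z^P_\tau$, $\delta:=\delta^P_\tau$ and $\omega:=2-(n^P_\tau+1)/L\in[1,2]$. Then $Y_{\tau+1}-Y_\tau=\eta(A-B)$, where
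\[
A:=\omega(z\delta^\top+\delta z^\top),\qquad B:=(3-\omega)\delta\delta^\top+zz^\top/L\succeq0.
\]
By Lemma~\ref{lem:pair}, $B\preceq20\Lambda I$ and
\[
A^2\preceq8\big(\|z\|^2\delta\delta^\top+\|\delta\|^2zz^\top\big)\preceq144L\Lambda B.
\]
Since $L\ge9$, it follows that $\eta^2(A-B)^2\preceq2\eta^2(A^2+B^2)\preceq\eta B\preceq I$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ now gives $e^{\eta(A-B)}\preceq I+\eta A$. By the Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$,
\[
\tr e^{Y_{\tau+1}}\le\tr e^{Y_\tau}+2\eta\omega\ip z{e^{Y_\tau}\delta}=(1+g_\tau f_\tau)\tr e^{Y_\tau}.
\]
Here $f_\tau$ is test (D), which is not clipped because $4\eta\|z\|\le\frac12$. By Lemma~\ref{lem:test}, $\tr e^{Y_{T+1}}\le Te^\Lambda\le e^{2\Lambda}$. So $Y_{T+1}\preceq2\Lambda I$, and the definition of $Y$ gives
\[
\sum_Pz^P(z^P)^\top\preceq600L\Lambda^2I+3\sum_P\sum_\tau\delta^P_\tau(\delta^P_\tau)^\top.
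\]
At most $M/L+s$ trackers of this type have an update. Apply Lemma~\ref{lem:bessel} to each of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:fin}
Only updates contribute to $\Psi$. Let $M_j$ be the number of updates in segment $j$. They are consecutive updates of one task, so they can be partitioned into blocks with at most two of each length. The square roots of these lengths sum to at most $2\sqrt{M_j}/(1-2^{-1/2})\le7\sqrt{M_j}$.

\paragraph{The first bound in~\eqref{eq:core}.}
Fix a mode $h$, and let $\rho$ be the power of two in $[U_h^{4/3},2U_h^{4/3})$. Let $\mathcal J$ be the set of blocks in the segments of $h$. Put $M_h:=\sum_{J\in\mathcal J}|J|$ and $R_h:=\sum_{J\in\mathcal J}\sqrt{|J|}$. Let $z$ be the sum of those $z^J$, $J\in\mathcal J$, for which $\ip h{z^J}>0$. The blocks are disjoint, so Lemma~\ref{lem:pair} gives
\[
\|z\|^2\le18\Lambda M_h+17\Lambda\rho^{-1/2}R_h^2.
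\]
By Lemma~\ref{lem:block},
\begin{align*}
\sum_{J\in\mathcal J}\Psi_J(h)&\le U_h\|z\|+6\sqrt{\rho\Lambda}\,R_h\\
&\le\sqrt\Lambda\,\Big(\sqrt{18}\,U_h\sqrt{M_h}+\big(\sqrt{17}\,U_h\rho^{-1/4}+6\sqrt\rho\big)R_h\Big)\\
&\le\sqrt\Lambda\,\big(5U_h\sqrt{M_h}+13U_h^{2/3}R_h\big).
\end{align*}
We have $R_h\le7\sum_{j:h(j)=h}\sqrt{M_j}$. Summing over modes and applying Cauchy--Schwarz gives
\[
\Psi\le\sqrt{\Lambda M}\,\big(5\sqrt\Gamma+91\sqrt\Sigma\big).
\]

\paragraph{The second bound in~\eqref{eq:core}.}
Let $\nu:=k+s$. If $M<\nu$ then $\Psi\le M\le\sqrt{\nu M}$, which suffices. Otherwise let $L_0$ be the largest power of two not exceeding $M/\nu$. Split every longer block into blocks of length $L_0$. There are now at most $2\nu$ blocks of each length $L\le L_0$, and $sL\le M$. For all modes, let $\rho$ be the power of two in $[\sqrt\Gamma,2\sqrt\Gamma)$. Write $h_J$ for the mode of block $J$. By Lemma~\ref{lem:spec},
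\[
\sum_{|J|=L}\ip{h_J}{z^J}^2\le\sum_{\text{modes }h}\ \sum_{|J|=L}\ip h{z^J}^2\le\Gamma\big(12M/\rho+600L\Lambda^2\big).
\]
Lemma~\ref{lem:block} and Cauchy--Schwarz give
\[
\Psi\le\sum_{L\le L_0}\Big(\sqrt{24\nu\Gamma M/\rho}+\Lambda\sqrt{1200\nu\Gamma L}+12\nu\sqrt{\rho\Lambda L}\Big),
\]
where $L$ runs over powers of two. There are $\cO(\Lambda)$ terms, and $\sum_L\sqrt L\le4\sqrt{M/\nu}$. Hence $\Psi\le\cO\big(\Lambda\sqrt{M(\Gamma+\nu\sqrt\Gamma)}\big)$. This proves~\eqref{eq:core}.

\paragraph{Part (i).}
Let $y^\circ\in[-1,1]$ minimize $\ell_\tau$. By convexity,
\[
0\le\ell_\tau(\bar y_\tau)-\ell_\tau(y^\circ)\le g_\tau(y^\circ-\bar y_\tau)\le1-g_\tau\bar y_\tau.
\]
So $g_\tau\bar y_\tau\le1$, as the algorithm requires, and the regret on trial $\tau$ is at most $1-g_\tau\bar y_\tau$. By convexity it is also at most $g_\tau h_\tau(x_\tau)-g_\tau\bar y_\tau$. The total regret is thus at most $\Psi-\sum_\tau g_\tau\bar y_\tau\le\Psi+1$, by Lemma~\ref{lem:test}. Now use~\eqref{eq:core} and $M\le T$.

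\paragraph{Part (ii).}
Here $g_\tau\bar y_\tau\le0$, and every mistake is an update. On an update, $\min\{1,g_\tau h_\tau(x_\tau)\}=1-\mathcal L_{\rm hi}(y_\tau,h_\tau(x_\tau))$. Hence $M-H\le\Psi\le\cO(\sqrt{CM})$. Solving for $M$ gives the claim.\hfill$\blacksquare$

\section{Proofs for Section~\ref{sec:lb}}
For $a\in\R^d$ let $\bar a:=a/\max\{\|a\|,2\sqrt d\}$. Under either law of the planted slab problem, a vector has $\|a\|>2\sqrt d$ with probability $e^{-\Omega(d)}$. So, except with probability $d^{-\omega(1)}$, all planted vectors satisfy
\begin{equation}\label{eq:margin}
\tfrac12d^{-3/4}\le\ip u{\bar a}\le d^{-3/4}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:ld}}
Let $\zeta$ be a standard Gaussian conditioned on $[d^{-1/4},2d^{-1/4}]$, and let $H_j$ be the orthonormal Hermite polynomials. Let $\lambda_u$ be the likelihood ratio of one batch planted with direction $u$. For unit vectors $u,u'$ with $t=\ip u{u'}$, the Hermite expansion gives
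\[
\E_{\mathbb Q}[\lambda_u\lambda_{u'}]=\chi(t)^r,\qquad\text{where }\chi(t):=\sum_{j\ge0}(\E H_j(\zeta))^2t^j.
\]
Here $\chi(t)\ge0$, since it is the expected product of two likelihood ratios. Also $\max\{1,\chi(t)\}\le\chi(|t|)$, so $|\chi(t)^r-1|\le\chi(|t|)^r$. For $0\le t<1$, Mehler's formula states that $\sum_jH_j(x)^2t^j=(1-t^2)^{-1/2}e^{x^2t/(1+t)}$. With Jensen's inequality and $\zeta^2\le4/\sqrt d$, this gives
\[
\chi(|t|)\le(1-t^2)^{-1/2}e^{4|t|/\sqrt d}.
\]
For independent uniform $u,u'$, the density of $t$ is at most $\sqrt{d/(2\pi)}\,(1-t^2)^{(d-3)/2}$. For $d\ge12$ we have $(d-3)/2-d/8\ge d/4$. So for every $j\le d/(4r)$,
\begin{equation}\label{eq:mom}
\E\,|\chi(t)^r-1|^j\le\E\,\chi(|t|)^{d/4}\le\sqrt{\frac d{2\pi}}\int_\R e^{-dt^2/4+\sqrt d|t|}\,\mathrm dt\le2\sqrt2\,e<8.
\end{equation}

Let $S$ be the planted set and $A_1,\dots,A_n$ the batches. Expanding $\prod_{i\in S}\lambda_u(A_i)$ gives
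\[
\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\sum_{B\subseteq[n]}\Pr(B\subseteq S)\;\E_u\prod_{i\in B}(\lambda_u(A_i)-1).
\]
The terms are orthogonal in $L^2(\mathbb Q)$, and those with $|B|>d/(4r)$ are orthogonal to $f$. The term of $B$ has squared norm $\Pr(B\subseteq S)^2\,\E(\chi(t)^r-1)^{|B|}$, and $\Pr(B\subseteq S)\le(q/n)^{|B|}$. By~\eqref{eq:mom}, the terms with $1\le|B|\le d/(4r)$ have total squared norm at most
\[
8\sum_{j\ge1}\frac{n^j}{j!}\Big(\frac qn\Big)^{2j}=8(e^{1/q}-1)\le\frac{16}q.
\]
Cauchy--Schwarz, applied to $f-\E_{\mathbb Q}f$, completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lb}}
Both statements follow from one reduction. Let $r$, $q\le n$ and $U_0\ge\sqrt r$ be polynomially bounded in $d$. In this subsection a batch is a list of $r$ vectors in the unit ball of $\R^d$. A \emph{cluster problem} is given by two laws.
\begin{itemize}
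\item A law of \emph{background} batches, which is invariant under negating any one vector of the batch.
\item An efficiently samplable law of \emph{clusters}, which are lists of $q$ batches. Except with probability $d^{-\omega(1)}$, some $w$ with $\|w\|\le U_0$ has $\ip wa\ge1$ for every vector $a$ of the cluster.
\end{itemize}
The null input consists of $n$ independent background batches. The planted input is a uniform shuffle of one cluster and $n-q$ independent background batches.

\begin{lemma}\label{lem:red}
Suppose that $U_0^\alpha/q+U_0^\beta\le r\,d^{-\Omega(1)}$. Then an $(\alpha,\beta)$-learner yields a distinguisher for the cluster problem.
\end{lemma}
\begin{proof}
Sample $n$ independent \emph{decoy} clusters, add their batches to the $n$ input batches, and shuffle all batches uniformly. Let $a_1,\dots,a_T$ be the vectors, listed batch by batch, so that $T=nr(q+1)$. Draw independent uniform labels $y_\tau$. Giving each example a private coordinate as in~\cite{FS}, set
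\[
x_\tau:=(y_\tau a_\tau,\,e_\tau)/\sqrt2\in\R^{d+T}.
\]
Run the learner with $m=2n+1$, $k=n(q+1)$ and $U=\sqrt2\,U_0$. Answer ``planted'' if it makes at most $r/4$ mistakes on some input batch.

Suppose that the input is null. By sign invariance, the labels in an input batch are uniform and independent of all instances and all other labels. The number of mistakes on that batch is therefore $\mathrm{Binomial}(r,\frac12)$. By Hoeffding's inequality we err with probability at most $ne^{-r/8}$. This tends to zero, because the hypothesis of the lemma implies $r\ge d^{\Omega(1)}$.

Suppose that the input is planted. Except with probability $d^{-\omega(1)}$, each of the $n+1$ clusters is separated by its own mode $\sqrt2\,(w,0)$. Each background batch is separated by $\sqrt2\,(0,\sum_\tau y_\tau e_\tau)$, with the sum taken over that batch, and this mode has norm $\sqrt{2r}\le U$. The sequence is then $(m,k,U)$-separable. The expected number of mistakes is thus
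\[
\cOT\big(nq\,(U_0^\alpha/q+U_0^\beta)\big)+Td^{-\omega(1)}=o(nqr).
\]
The $n+1$ clusters are independent and identically distributed, and the shuffle treats them alike. So each of them carries the same expected number of mistakes, which is $o(qr)$. By Markov's inequality, with probability $1-o(1)$ the input's cluster carries at most $qr/4$ mistakes. One of its batches then carries at most $r/4$.
\end{proof}

\paragraph{Planted slab.}
Let $\beta<4/3$. Choose $0<\varepsilon<1-3\beta/4$ and $\theta=\alpha+1$. Replace every vector $a$ by $\bar a$. By~\eqref{eq:margin} this is a cluster problem with $U_0=2d^{3/4}$ and $w=U_0u$. We have $U_0^\alpha/q+U_0^\beta=\cO(d^{3\beta/4})$ and $r\ge d^{1-\varepsilon}$. So Lemma~\ref{lem:red} applies, and an $(\alpha,\beta)$-learner would contradict Assumption~\ref{ass}.

\paragraph{Bipartite planted clique.}
Let $\beta<1$. Choose $0<\varepsilon<(1-\beta)/2$, and set
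\[
\kappa=\lceil d^{1/2-\varepsilon}\rceil,\qquad q=\lceil d^{\alpha+1}\rceil,\qquad n=q^3,\qquad r=\lfloor\kappa/\ln^2d\rfloor.
\]
Fix $r$ disjoint groups of $p:=\lfloor d/r\rfloor$ columns. Turn each row into a batch whose $i$th vector is that row, set to zero outside group $i$ and divided by $\sqrt p$. Background batches are sign invariant because the groups are disjoint. Every group contains a planted column, except with probability $re^{-\kappa p/d}=d^{-\omega(1)}$. We may then take $w$ to be $\sqrt p$ times the indicator of the planted columns. This is a cluster problem with $U_0=\sqrt{\kappa p}=\cO(\sqrt d\log d)$. As $\beta/2<1/2-\varepsilon$, Lemma~\ref{lem:red} applies again.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:reg}}
Suppose that such a learner exists. We may assume $\beta\ge0$. Take a planted slab instance with the given $\theta$ and with $0<\varepsilon<1-\beta$. Let $R$ be the largest odd integer not exceeding $d^{3/2}$. Go through the vectors batch by batch. For each vector $a$, draw independent uniform signs $y_1,\dots,y_R$, let $\sigma:=\sign(\sum_iy_i)$, and present the examples
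\[
(\sigma\bar a,y_1),\dots,(\sigma\bar a,y_R).
\]
This gives $T=nrR$ trials. As in~\cite{ABH}, we examine the gain of the learner's predictions $\hat y_\tau$ over the zero predictor,
\[
G:=\sum_\tau\big(1-(y_\tau-\hat y_\tau)^2\big)\le T.
\]
Run the learner $T$ times on this one sequence, with independent coins. Answer ``planted'' if some run has $G\ge qr/20$.

Under $\mathbb Q$ each $\bar a$ is symmetric, so $\sigma\bar a$ is independent of the signs. The labels are therefore independent, uniform and independent of the instances. Given the past, trial $\tau$ multiplies $e^{G/2}$ by a factor with mean $\cosh(\hat y_\tau)e^{-\hat y_\tau^2/2}\le1$. Hence $\E\,e^{G/2}\le1$, and we err with probability at most $Te^{-qr/40}\to0$.

Under $\mathbb P$, consider the comparator that uses $u$ on the planted batches and $0$ elsewhere. It has two modes and at most $2q=k$ switches. Condition on an input that satisfies~\eqref{eq:margin}. For a planted vector put $t:=\sqrt R\,\ip u{\bar a}$, so that $t\in[\frac13,1]$ for large $d$. On the $R$ trials of this vector, the comparator's gain over zero is
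\[
2t|X|-t^2,\qquad\text{where }X:=R^{-1/2}\textstyle\sum_iy_i.
\]
Since $\E X^2=1$ and $\E X^4\le3$, H\"older's inequality gives $\E|X|\ge1/\sqrt3$. So this gain has mean at least $0.15$ and variance at most $4$. The $qr$ gains are independent. By Chebyshev's inequality their sum is at least $qr/8$ with probability $1-o(1)$.

Fix such a sequence. The learner's expected regret is $\cOT(qd^\beta)=o(qr)$, so $\E G\ge qr/10$ for large $d$. Since $G\le T$, a single run has $G\ge qr/20$ with probability at least $qr/(20T)$. All $T$ runs fail with probability at most $e^{-qr/20}\to0$. We have built a distinguisher, contradicting Assumption~\ref{ass}.\hfill$\blacksquare$

\end{document}
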